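# Optimal Bounds for Out-of-Distribution Unitary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a unitary has been learned to a given accuracy on one ensemble of states, how badly can it fail on another? We answer this question up to a factor of four for every pair of mixed-state ensembles, every accuracy and every dimension. The answer is a semidefinite program in the moments of the ensembles. It is never weaker than the bias–expressivity bound of Favre, Angrisani and Holmes, and it needs no assumption on the expressivity. We also find the best possible dimension-independent bound in their parameters, whose error floor is quadratic rather than linear in the biases. For biased product ensembles, we obtain guarantees that do not deteriorate with system size. Finally, we show that for pure inputs only one of the two processes being compared has to be unitary.

## I. Introduction

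A model of an unknown quantum evolution is usually trained on states that are easy to prepare and then used on other states. Out-of-distribution bounds quantify the cost of this change of inputs. Ideally such a bound comes with a converse, so that a poor guarantee signals a real failure of generalization.

Caro et al. proved guarantees between locally scrambling ensembles [1]. Favre, Angrisani and Holmes extended these to general ensembles, using two parameters called bias and expressivity [2]. Their main theorem requires positive expressivity and has an additive error linear in the biases. Related questions arise in gate verification [3–7]. There, Reich et al. characterized the inputs that identify a unitary [4], and Mayer and Knill [5] and Zhu and Zhang [6] gave semidefinite programs for the worst-case process fidelity. Those programs concern pure inputs and a Haar testing ensemble. They also optimize over all channels, so they do not directly give the worst case over unitaries.

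In this work, we determine the worst-case testing risk over unitaries, for each pair of ensembles, up to a factor of four (Theorem 1). The proof rounds a solution of a semidefinite program to a single unitary. Some constant loss is unavoidable for efficiently computable bounds unless P = NP. When no additive error is allowed, we find the optimal constant exactly.

We then derive explicit guarantees. Theorem 2 is the sharp form of the main theorem of Ref. [2], with the same hypotheses and parameters. Theorem 3 treats strongly biased ensembles, for which that theorem is vacuous or inapplicable.

Finally, Ref. [2] shows that generalization can fail for pairs of non-unitary channels. Theorem 4 shows that, for pure inputs, it is restored as soon as one of the two channels is unitary.

## II. Background

We consider $n\ge1$ qubits and write $d=2^n$. The risk of a model channel $\mathcal E'$ for a target $\mathcal E$ on a distribution of states $\mathcal P$ is
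$$
R_{\mathcal P}=\tfrac12\,\mathbb E_{\rho\sim\mathcal P}\|\mathcal E(\rho)-\mathcal E'(\rho)\|_2^2 ,
$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Until Section V, the two channels are conjugations by unitaries $U$ and $V$, and we put $W=V^\dagger U$. The subscripts "train" and "test" label two ensembles.

The main theorem of Ref. [2] states that, if the expressivity $\eta_{\rm train}$ is positive, then
$$
R_{\rm test}\le\frac{R_{\rm train}+\nu_{\rm train}}{\eta_{\rm train}}+\nu_{\rm test},\tag{1}
$$
where $\nu$ denotes the bias. Both parameters are recalled below. Any inequality of this kind is an upper estimate of the *worst-case risk*
$$
R^\star(\varepsilon):=\max\{R_{\rm test}(U,V):\ R_{\rm train}(U,V)\le\varepsilon\}.
$$
Our aim is to determine this function.

## III. Preliminaries

*Bias and expressivity.* Let $\tau=\operatorname{Tr}/d$ and $\langle X,Y\rangle=\tau(X^\dagger Y)$, with norm $\|\cdot\|_\tau$. The moment matrix of Ref. [2] represents the map $M(X)=d\,\mathbb E[\rho X\rho]$. This map is positive semidefinite and commutes with taking adjoints. Write
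$$
\bar\gamma=\mathbb E\operatorname{Tr}\rho^2,\qquad \sigma=\mathbb E[\rho^2]/\bar\gamma,\qquad M(I)=\bar\gamma I+\mu ,
$$
so that $\mu$ is traceless. The bias and the expressivity are
$$
\nu=\|\mu\|_\tau,\qquad \eta=\bar\gamma-\max\{\langle X,MX\rangle:\ \operatorname{Tr}X=0,\ \|X\|_\tau=1\}.
$$
The maximum is attained at a Hermitian $X$, and $\eta\le d/(d+1)$ [2]. Cauchy–Schwarz gives $\nu^4=\langle I,M\mu\rangle^2\le\bar\gamma(\bar\gamma-\eta)\nu^2$, so every ensemble satisfies
$$
\eta<1,\qquad \nu^2\le1-\eta.\tag{2}
$$
For pure inputs, $\sigma$ is the average state and $\langle X,MX\rangle=\mathbb E|\langle X\rangle_\psi|^2$, where $\langle X\rangle_\psi=\langle\psi|X|\psi\rangle$.

*The risk as a commutator form.* For Hermitian $H$, define
$$
q(H):=\tfrac12\,\mathbb E\|[H,\rho]\|_2^2=\bar\gamma\operatorname{Tr}(\sigma H^2)-\langle H,MH\rangle .\tag{3}
$$
This quadratic form is nonnegative, and it is unchanged by adding a multiple of $I$ to $H$.

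Write $W=H_1+iH_2$ with $H_1,H_2$ Hermitian. Unitary invariance gives $R=\frac12\mathbb E\|[W,\rho]\|_2^2$. The squared norms of the anti-Hermitian part $[H_1,\rho]$ and the Hermitian part $i[H_2,\rho]$ add. Hence
$$
R=q(H_1)+q(H_2),\qquad H_1^2+H_2^2=I.\tag{4}
$$

*Certificates.* A *certificate* is a number $\alpha\ge0$ and a Hermitian matrix $T$ such that
$$
q_{\rm test}(H)\le\alpha\,q_{\rm train}(H)+\operatorname{Tr}(TH^2)\quad\text{for all Hermitian }H.\tag{5}
$$
This is a $d^2\times d^2$ linear matrix inequality whose coefficients depend only on the two moment matrices. By Eq. (4), a certificate proves $R_{\rm test}\le\alpha R_{\rm train}+\operatorname{Tr}T$. The best such bound is the value of a semidefinite program,
$$
\Gamma(\varepsilon):=\inf\{\alpha\varepsilon+\operatorname{Tr}T:\ (\alpha,T)\text{ is a certificate}\}.
$$

## IV. Unitary Learning

We begin with the general characterization and then turn to closed-form bounds. The proofs are in the Appendices.

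### A. A near-optimal bound for every pair of ensembles

**Theorem 1 (Two-sided unitary learning guarantee).** *Let $\mathcal P_{\rm train}$ and $\mathcal P_{\rm test}$ be any two distributions over mixed states. For every $\varepsilon\ge0$,*
$$
\tfrac14\,\Gamma(\varepsilon)\le R^\star(\varepsilon)\le\Gamma(\varepsilon).
$$
*More precisely, for every $s\in[0,1]$ there are unitaries $U,V$ with*
$$
R_{\rm train}\le s\varepsilon,\qquad R_{\rm test}\ge s(1-s)\,\Gamma(\varepsilon).\tag{6}
$$

Thus no bound that holds for all unitaries can beat $\Gamma$ by more than a factor of four, even if it is tailored to the two ensembles and uses all their moments. For affine bounds the statement is stronger. If $R_{\rm test}\le\alpha R_{\rm train}+\beta$ for all unitaries, with $\alpha\ge0$, then Eq. (6) gives
$$
\Gamma(\varepsilon)\le\frac{\alpha\varepsilon}{1-s}+\frac{\beta}{s(1-s)}\qquad(0<s<1).
$$
In particular, nothing is lost when $\beta=0$.

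**Corollary 1 (Exact multiplicative guarantee).** *For $\alpha\ge0$, the inequality $R_{\rm test}\le\alpha R_{\rm train}$ holds for all unitaries if and only if $q_{\rm test}\le\alpha q_{\rm train}$. Such an $\alpha$ exists if and only if every Hermitian operator commuting with almost all training states commutes with almost all testing states.*

The optimal constant is therefore a generalized eigenvalue. Theorem 2 of Ref. [2] is the case in which both ensembles are unbiased and both forms are diagonal in the Pauli basis. For a Haar testing ensemble, the existence criterion is that of Ref. [4].

One might hope to compute the entire function $R^\star$ in a similar way. The next result rules this out.

**Proposition 1 (A constant loss is necessary).** *There is a constant $c>1$ such that approximating $R^\star(0)$ within a factor $c$ is NP-hard, even for pure-state ensembles given as explicit lists of $d\times d$ density matrices.*

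### B. The sharp bias and expressivity bound

Suppose now that we know only the three parameters in Eq. (1). Abbreviate $\eta=\eta_{\rm train}$, $\nu=\nu_{\rm train}$ and $\nu'=\nu_{\rm test}$. For $0\le\varepsilon<\eta$, set
$$
z=\frac{\nu+\sqrt{\nu^2+\varepsilon(\eta-\varepsilon)}}{\eta-\varepsilon},\qquad
\Psi(\varepsilon)=1-\frac{(1-\nu'z)_+^2}{1+z^2},
$$
where $x_+=\max\{x,0\}$. For $\varepsilon\ge\eta$, extend $\Psi$ continuously by $\Psi=1$.

**Theorem 2 (Sharp bias and expressivity guarantee).** *For any two mixed-state distributions with $\eta>0$, and all unitaries,*
$$
R_{\rm test}\le\Gamma(R_{\rm train})\le\Psi(R_{\rm train})\le\frac{R_{\rm train}+\nu}{\eta}+\nu' .\tag{7}
$$
*In particular,*
$$
R_{\rm test}\le y^2+2\nu'y,\qquad y=\sqrt{\frac{R_{\rm train}}{\eta}}+\frac{2\nu}{\eta}.\tag{8}
$$
*Moreover, $\Psi$ is sharp. Fix $\eta>0$ and $\nu\ge0$ satisfying Eq. (2), any $\nu'\ge0$, and any $0\le\varepsilon<\eta$. There is a sequence of pairs of pure-state ensembles with exactly these parameters, and of unitaries, along which $R_{\rm train}\to\varepsilon$ and $R_{\rm test}\to\Psi(\varepsilon)$.*

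Hence $\Psi$ is the smallest continuous function of $(R_{\rm train},\eta,\nu,\nu')$ that bounds the testing risk in all dimensions.

At zero training risk, Eq. (1) leaves an error $\nu/\eta+\nu'$, whereas Eq. (8) leaves $4(\nu/\eta)(\nu/\eta+\nu')$. For $\eta=1/2$ and $\nu=\nu'=0.01$, the guarantee improves from $0.03$ to $0.0024$. If the training ensemble is unbiased, the error floor vanishes for every testing ensemble.

### C. Strongly biased ensembles

The bias compares $\sigma$ with $I/d$. It is often better to compare the two ensembles with each other. Define the *relative expressivity* $\kappa$ as the largest number such that
$$
q(H)\ge\kappa\left[\operatorname{Tr}(\sigma H^2)-\operatorname{Tr}(\sigma H)^2\right]\quad\text{for all Hermitian }H.
$$
For unbiased ensembles, Eq. (3) gives $\kappa=\eta$. If only scalars commute with almost all the states, then $q$ is positive definite modulo $I$. In that case $\kappa>0$, however large the bias is.

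**Theorem 3 (Relative-bias guarantee).** *Take any two mixed-state distributions with $\kappa_{\rm train}>0$. For all $\lambda\ge0$ and all unitaries,*
$$
R_{\rm test}\le\bar\gamma_{\rm test}\left[\frac{\lambda\,R_{\rm train}}{\kappa_{\rm train}}+4\operatorname{Tr}(\sigma_{\rm test}-\lambda\sigma_{\rm train})_+\right].
$$
*For pure-state distributions, biased or not, $\kappa(\mathcal P_1\otimes\mathcal P_2)=\min\{\kappa(\mathcal P_1),\kappa(\mathcal P_2)\}$.*

Here $X_+$ is the positive part of $X$. Measuring an observable against $\operatorname{Tr}(\sigma H^2)$ is an idea used by Chen et al. for biased qubit product ensembles [8]. For pure inputs, $1-\kappa$ is the square of a Hermitian version of quantum maximal correlation [9, 10], and the product formula is an analogue of Witsenhausen's classical theorem [11].

**Corollary 2 (Product-state dichotomy).** *Let $\mathcal P,\mathcal P'$ be pure-state distributions with average states $\sigma,\sigma'$, and assume $\kappa(\mathcal P)>0$.*

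1. *If $\sigma=\sigma'$, then $R_{\mathcal P'^{\otimes m}}\le R_{\mathcal P^{\otimes m}}/\kappa(\mathcal P)$ for all $m$ and all unitaries.*
2. *If $\sigma\ne\sigma'$, there are unitaries with $R_{\mathcal P^{\otimes m}}\le e^{-\Omega(m)}$ and $R_{\mathcal P'^{\otimes m}}\ge1-e^{-\Omega(m)}$.*

As an example, train on uniformly random strings in $\{|0\rangle,|+\rangle\}^{\otimes n}$. Here $\nu^2=(3/2)^n-1$, so $\eta<0$ for $n\ge2$ and Eq. (1) does not apply. On one qubit, with $r$ the random Bloch vector,
$$
\kappa=\min_{|u|=1}\frac{1-\mathbb E(u\cdot r)^2}{1-(u\cdot\mathbb Er)^2}=\frac12 ,
$$
attained at $u=(1,0,-1)/\sqrt2$. Theorem 3 therefore gives $R_{\rm test}\le2R_{\rm train}$ for every $n$ and every pure testing ensemble with the same average state, including entangled ones.

## V. Channel Learning

For general pairs of channels, Ref. [2] proves that transfer from global to product Haar states can require an exponential overhead. It also proves that transfer from real to complex product states can be impossible. Each counterexample uses two non-unitary channels, and this turns out to be essential.

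**Theorem 4 (One unitary process suffices).** *Let the training and testing distributions be over pure states, with $\eta>0$. If either the target or the model is unitary and the other is an arbitrary channel, then*
$$
\sqrt{R_{\rm test}}\le\frac{23\sqrt{R_{\rm train}}+13\,\nu}{\eta}+3\,\nu' .
$$
*For unbiased ensembles the overhead is thus $O(\eta^{-2})$. This order is optimal: for every $n$ there is an example with $\nu=\nu'=0$, $\eta=2/(d+1)$, $R_{\rm train}=\eta^2$ and $R_{\rm test}\ge2/9$.*

All the ensembles in the two counterexamples are unbiased and have $\eta\ge1/2$ [2]. Both transfers therefore hold with constant overhead when, for instance, a noisy circuit is trained to imitate a unitary.

Verification bounds such as those of Ref. [6] concern infidelity. For channels, the loss used here can be quadratically smaller than the infidelity, so converting those bounds gives only a testing risk of order $\sqrt{R_{\rm train}}$. Theorem 4 gives linear dependence.

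## VI. Discussion

Up to a universal constant, every out-of-distribution guarantee for unitary learning follows from the matrix inequality (5). When only bias and expressivity are known, Theorem 2 gives the exact limit of what can be concluded independently of dimension.

Several questions remain. We do not know the best constant in Theorem 1. The program defining $\Gamma$ has size polynomial in $2^n$, so for large systems the closed-form bounds are the practical ones. Our lower bounds use unrestricted unitaries, and better guarantees may hold for shallow circuits. Finally, Theorem 4 and the product formula for $\kappa$ are proved only for pure inputs.

---

# Appendix

## A. General framework

We first write $\Gamma$ as a maximum over families of Hermitian operators. We then round such a family to one unitary.

### 1. Duality

**Lemma A.1.** *For every $\varepsilon\ge0$,*
$$
\Gamma(\varepsilon)=\max\Big\{\sum_jq_{\rm test}(H_j):\ \sum_jH_j^2=I,\ \sum_jq_{\rm train}(H_j)\le\varepsilon\Big\},
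$$
*where the maximum is over finite families of Hermitian matrices.*

*Proof.* Let $G_{\rm train},G_{\rm test}$ be the real symmetric matrices of the two forms in the Pauli basis $\{P_a\}$. Condition (5) reads
$$
\alpha G_{\rm train}+\big[\operatorname{Re}\operatorname{Tr}(TP_aP_b)\big]_{ab}-G_{\rm test}\succeq0 .
$$
With a real multiplier $X\succeq0$, the Lagrangian is
$$
\operatorname{Tr}(XG_{\rm test})+\alpha\big(\varepsilon-\operatorname{Tr}(XG_{\rm train})\big)+\operatorname{Tr}\Big[T\Big(I-\sum_{a,b}X_{ab}P_aP_b\Big)\Big].
$$
The dual problem thus maximizes $\operatorname{Tr}(XG_{\rm test})$ subject to $\operatorname{Tr}(XG_{\rm train})\le\varepsilon$ and $\sum X_{ab}P_aP_b=I$. Writing $X=\sum_jh_jh_j^{\mathsf T}$ and $H_j=\sum_a(h_j)_aP_a$ gives the stated maximization.

The certificate problem is strictly feasible: take $\alpha=1$ and $T$ a large multiple of $I$. It is bounded below, since $H=I$ in Eq. (5) gives $\operatorname{Tr}T\ge0$. By Slater's theorem, the two values agree and the dual maximum is attained. ∎

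### 2. Rounding

**Lemma A.2.** *Let the $H_j$ be Hermitian with $\sum_jH_j^2=I$. Let $H=\sum_j\xi_jH_j$, where the $\xi_j$ are independent uniform signs. For every matrix $\rho$,*
$$
\mathbb E_\xi\big\|[H,[H,\rho]]\big\|_2^2\le12\sum_j\|[H_j,\rho]\|_2^2 .
$$

*Proof.* The maps $D_j=[H_j,\cdot\,]$ are self-adjoint for the Hilbert–Schmidt inner product. For every $X$,
$$
\sum_j\|D_jX\|_2^2\le2\sum_j\big(\|H_jX\|_2^2+\|XH_j\|_2^2\big)=4\|X\|_2^2.\tag{9}
$$
Hence $\mathcal L=\sum_jD_j^2$ satisfies $0\preceq\mathcal L\preceq4$, and so $\|\mathcal L\rho\|_2^2\le4\sum_j\|D_j\rho\|_2^2$. Now expand
$$
[H,[H,\rho]]=\mathcal L\rho+\sum_{j<k}\xi_j\xi_k\,(D_jD_k+D_kD_j)\rho .
$$
The random variables $1$ and $\xi_j\xi_k$, for $j<k$, are orthonormal. The expected squared norm is therefore at most
$$
\|\mathcal L\rho\|_2^2+2\sum_{j,k}\|D_jD_k\rho\|_2^2\le(4+8)\sum_k\|D_k\rho\|_2^2 ,
$$
where we applied Eq. (9) to $X=D_k\rho$. ∎

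*Intuition.* We will exponentiate $H$. Its operator norm may grow with the dimension, but the error in the second-order expansion of the risk involves only the double commutator. Lemma A.2 bounds this error by a constant times the leading term.

*Proof of Theorem 1.* The upper bound follows from Eqs. (4) and (5).

For the lower bound, take a maximizing family in Lemma A.1. Replacing $H_j$ by $\sum_kO_{jk}H_k$, with $O$ real orthogonal, preserves $\sum_jH_j^2$ and both sums $\sum_jq(H_j)$. Choose $O$ to diagonalize the Gram matrix of the family with respect to $q_{\rm train}$. Then $H=\sum_j\xi_jH_j$ satisfies
$$
q_{\rm train}(H)=\sum_jq_{\rm train}(H_j)\le\varepsilon\quad\text{for every choice of signs.}\tag{10}
$$

Take $V=I$ and $U=W=e^{i\sqrt sH}$. In an eigenbasis of $H$, with eigenvalues $h_a$,
$$
\|[W,\rho]\|_2^2=\sum_{a,b}2\Big(1-\cos\big(\sqrt s\,(h_a-h_b)\big)\Big)|\rho_{ab}|^2 .
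$$
Since $x^2-x^4/12\le2(1-\cos x)\le x^2$ for all real $x$,
$$
s\|[H,\rho]\|_2^2-\frac{s^2}{12}\|[H,[H,\rho]]\|_2^2\le\|[W,\rho]\|_2^2\le s\|[H,\rho]\|_2^2 .
$$
The right inequality and Eq. (10) give $R_{\rm train}\le s\varepsilon$ for every choice of signs.

We also have $\mathbb E_\xi\|[H,\rho]\|_2^2=\sum_j\|[H_j,\rho]\|_2^2$. The left inequality and Lemma A.2, averaged over the testing ensemble, then give
$$
\mathbb E_\xi R_{\rm test}\ge(s-s^2)\sum_jq_{\rm test}(H_j)=s(1-s)\Gamma(\varepsilon).
$$
Some choice of signs attains at least this average, which proves Eq. (6). Taking $s=1/2$ gives $R^\star(\varepsilon)\ge R^\star(\varepsilon/2)\ge\Gamma(\varepsilon)/4$. ∎

*Remark.* Relaxing a unitary to a family of matrices and controlling the rounding by fourth moments are familiar from the noncommutative Grothendieck inequality; see Ref. [12]. Diagonalizing one form before drawing random signs appears in Ref. [13]. The additional point here is that the commutator structure lets us keep the training constraint exactly while losing only a constant in the objective.

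*Proof of Corollary 1.* If $q_{\rm test}\le\alpha q_{\rm train}$, the risk inequality follows from Eq. (4). Conversely, $W=e^{itH}$ has risk $t^2q(H)+O(t^4)$, so dividing the risk inequality by $t^2$ and letting $t\to0$ gives the inequality of forms.

For nonnegative forms in finite dimension, a finite $\alpha$ exists exactly when $\ker q_{\rm train}\subseteq\ker q_{\rm test}$. By Eq. (3), $\ker q$ consists of the Hermitian operators commuting with almost all states. ∎

### 3. Hardness

We use Petrank's theorem [14]: for some $\delta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\delta$ of the edges monochromatic.

*Proof of Proposition 1.* Given a graph, take one basis vector for each vertex and each edge, and pad the dimension to the next power of two. Train on the uniform distribution over this basis. Then $R_{\rm train}=0$ exactly when $W$ is diagonal, say with entries $w_a$ of modulus one.

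Test on $(|x\rangle+|y\rangle+|e\rangle)/\sqrt3$ for a uniformly random edge $e=\{x,y\}$. For diagonal $W$,
$$
R_{\rm test}=1-\tfrac19\,\mathbb E_e|w_x+w_y+w_e|^2 .
$$
If the graph is 3-colorable, color it with cube roots of unity and let $w_e$ be the root missing from $e$. This gives $R^\star(0)=1$.

In the other case, fix any phases. Cut the circle into three equal arcs at a uniformly random offset, and color each vertex by its arc. An edge whose endpoints are at angular distance $\varphi\in[0,\pi]$ is monochromatic with probability $(1-3\varphi/2\pi)_+$. For $\varphi\le2\pi/3$, concavity of the cosine gives
$$
1-\frac{3\varphi}{2\pi}\le2\cos\frac\varphi2-1\le|w_x+w_y+w_e| .
$$
Hence $\mathbb E_e|w_x+w_y+w_e|\ge\delta$. By Jensen's inequality, $R^\star(0)\le1-\delta^2/9$. ∎

## B. Bias and expressivity

This section proves Theorem 2.

### 1. Upper bounds

The first inequality in Eq. (7) is Theorem 1. Take a feasible family in Lemma A.1 and write $H_j=c_jI+A_j$, with $c_j$ real and $A_j$ traceless. Since $\sum_j\|H_j\|_\tau^2=1$, there is $\theta\in[0,\pi/2]$ with
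$$
\sum_jc_j^2=\cos^2\theta,\qquad\sum_j\|A_j\|_\tau^2=\sin^2\theta .
$$
For either ensemble, Eq. (3) gives
$$
\sum_jq(H_j)=\bar\gamma-\sum_j\langle H_j,MH_j\rangle
=\bar\gamma\sin^2\theta-2\sum_jc_j\langle\mu,A_j\rangle-\sum_j\langle A_j,MA_j\rangle.\tag{11}
$$
In particular $\Gamma\le1$, so Eqs. (7) and (8) are immediate when $R_{\rm train}\ge\eta$. From now on, $\varepsilon<\eta$.

For the training ensemble, Eq. (11) and Cauchy–Schwarz give
$$
\eta\sin^2\theta-2\nu\sin\theta\cos\theta\le\varepsilon.\tag{12}
$$
Thus $\theta<\pi/2$ and $(\eta-\varepsilon)\tan^2\theta-2\nu\tan\theta-\varepsilon\le0$. The larger root of this quadratic is $z$, so $\theta\le\theta_*:=\arctan z$.

For the testing ensemble, let $\widetilde M=M+(1-\bar\gamma)\,\mathrm{id}$. This map is positive semidefinite, with $\widetilde M(I)=I+\mu$ and $\langle I,\widetilde MI\rangle=1$. Cauchy–Schwarz for $\widetilde M$, followed by the triangle inequality in $\ell_2$, gives
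$$
\sum_j\langle H_j,\widetilde MH_j\rangle\ge\sum_j\big(c_j+\langle\mu,A_j\rangle\big)^2\ge(\cos\theta-\nu'\sin\theta)_+^2 .
$$
The left side equals $1-\sum_jq_{\rm test}(H_j)$, and the right side is nonincreasing in $\theta$. Therefore
$$
\Gamma(\varepsilon)\le1-(\cos\theta_*-\nu'\sin\theta_*)_+^2=\Psi(\varepsilon).
$$

For $a,b\ge0$ we have $(a-b)_+^2\ge a^2-2ab$. Also, Eq. (12) is an equality at $\theta_*$. Hence
$$
\Psi(\varepsilon)\le\sin^2\theta_*+\nu'\sin2\theta_*=\frac\varepsilon\eta+\Big(\frac\nu\eta+\nu'\Big)\sin2\theta_* ,\tag{13}
$$
which completes Eq. (7).

Finally, $\eta\sin^2\theta_*\le\varepsilon+2\nu\sin\theta_*$ implies $\sin\theta_*\le\sqrt{\varepsilon/\eta}+2\nu/\eta$. Inserting this and $\sin2\theta_*\le2\sin\theta_*$ in the middle expression of Eq. (13) proves Eq. (8). ∎

### 2. Sharpness

*A family of ensembles.* Choose $\theta\in(\theta_*,\pi/2)$ such that $p=\sin^2(\theta/2)$ is a dyadic rational. Take $d$ large enough that $r=pd$ is an integer, and let $\Pi$ be a projector of rank $r$. Set
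$$
F=\frac{pI-\Pi}{\sqrt{p(1-p)}},\qquad W=I-2\Pi=\cos\theta\,I+\sin\theta\,F .
$$
Then $F$ is traceless, $\|F\|_\tau=1$, and its eigenvalues are $a=\tan(\theta/2)$ and $-1/a$.

Given a random variable $Y\in[-1/a,a]$, put $x=p-Y\sqrt{p(1-p)}\in[0,1]$ and
$$
|\psi\rangle=\sqrt x\,|\phi_1\rangle+\sqrt{1-x}\,|\phi_0\rangle .
$$
Here $\phi_1$ and $\phi_0$ are Haar-random unit vectors in the range and kernel of $\Pi$, independent of each other and of $Y$.

We have $\langle F\rangle_\psi=Y$. The average state lies in the span of $I$ and $F$, so it equals $(I+\mathbb E[Y]F)/d$. The bias is therefore $|\mathbb EY|$, and the risk is
$$
R=1-\mathbb E(\cos\theta+Y\sin\theta)^2.\tag{14}
$$

To find the expressivity, decompose a traceless $X$ orthogonally as $bF+X'$, where both diagonal blocks of $X'$ are traceless. Conditionally on $Y$, the contributions of the four blocks of $X'$ to $\langle X'\rangle_\psi$ have mean zero. They are uncorrelated, by independence and phase invariance.

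For Haar vectors, a traceless block $C$ of size $l$ has $\mathbb E|\langle C\rangle_\phi|^2=\|C\|_2^2/(l(l+1))$. An off-diagonal block has $\mathbb E|\langle\phi_1|C|\phi_0\rangle|^2=\|C\|_2^2/(r(d-r))$. Since $r\le d-r$, it follows that
$$
\mathbb E|\langle X\rangle_\psi|^2\le|b|^2\,\mathbb EY^2+\frac{\|X'\|_\tau^2}{p^2d},
$$
with equality when $X'=0$. The expressivity is thus exactly $1-\mathbb EY^2$ whenever $p^2d\,\mathbb EY^2\ge1$.

*Training ensemble.* Since $\tan\theta>z\ge2\nu/\eta$, Eq. (2) gives
$$
\nu^2\le1-\eta\le1-2\nu\cot\theta.\tag{15}
$$
We use the identity $(a-t)(t+1/a)=1-2t\cot\theta-t^2$. Together with Eq. (15), it shows that $\nu\in[-1/a,a]$. It also shows that the law on $\{-1/a,a\}$ with mean $\nu$ has second moment $1-2\nu\cot\theta$.

By Eq. (15), some mixture of this law and the point mass at $\nu$ has $\mathbb EY=\nu$ and $\mathbb EY^2=1-\eta$. For large $d$, the resulting ensemble has bias $\nu$ and expressivity $\eta$. By Eq. (14),
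$$
R_{\rm train}=\eta\sin^2\theta-2\nu\sin\theta\cos\theta .
$$

*Testing ensemble.* Note that $\cot\theta\le1/a$. If $\nu'\le\cot\theta$, take $Y=-\nu'$.

Otherwise, start with $Y=-\cot\theta$, for which every state has loss one. Mix this ensemble with a point mass at one of its states. As the mixing weight grows, the risk stays equal to one and the bias moves continuously from $\cot\theta$ to $\sqrt{d-1}$. For large $d$ it therefore takes the value $\nu'$.

In both cases the bias is $\nu'$ and $R_{\rm test}=1-(\cos\theta-\nu'\sin\theta)_+^2$. Letting $\theta\downarrow\theta_*$ completes the proof of Theorem 2. ∎

## C. Biased and product distributions

*Proof of Theorem 3.* Write $X=W-\operatorname{Tr}(\sigma_{\rm train}W)I=X_1+iX_2$, with $X_1,X_2$ Hermitian. Both have mean zero in $\sigma_{\rm train}$. Since $\|X\|_\infty\le2$, the matrix
$$
E=X_1^2+X_2^2=\tfrac12(X^\dagger X+XX^\dagger)
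$$
satisfies $0\preceq E\preceq4I$. For either ensemble, $R=q(X_1)+q(X_2)$. The definition of $\kappa$ and Eq. (3) give
$$
R_{\rm train}\ge\kappa_{\rm train}\operatorname{Tr}(\sigma_{\rm train}E),\qquad R_{\rm test}\le\bar\gamma_{\rm test}\operatorname{Tr}(\sigma_{\rm test}E).
$$
The risk bound now follows from
$$
\operatorname{Tr}(\sigma_{\rm test}E)\le\lambda\operatorname{Tr}(\sigma_{\rm train}E)+4\operatorname{Tr}(\sigma_{\rm test}-\lambda\sigma_{\rm train})_+ .
$$

We turn to the product formula. For a pure ensemble, $1-\kappa$ is the least constant such that
$$
\mathbb E\langle H\rangle_\psi^2\le(1-\kappa)\operatorname{Tr}(\sigma H^2)\quad\text{for Hermitian $H$ with }\operatorname{Tr}(\sigma H)=0.\tag{16}
$$
Operators acting on one factor show that $\kappa(\mathcal P_1\otimes\mathcal P_2)\le\min\{\kappa_1,\kappa_2\}$.

For the converse, let $\sigma=\sigma_1\otimes\sigma_2$ and $\operatorname{Tr}(\sigma H)=0$. Let $\mathsf E_i(H)=\mathbb E_{\psi_i}\langle\psi_i|H|\psi_i\rangle$ be the partial expectation over factor $i$. Decompose
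$$
H=\mathsf E_2(H)\otimes I+I\otimes\mathsf E_1(H)+H_{12},\qquad \mathsf E_1(H_{12})=\mathsf E_2(H_{12})=0 .
$$
The three terms are orthogonal for both quadratic forms in Eq. (16). Indeed, in each cross term one operator acts trivially on some factor, and averaging over that factor annihilates the other operator.

The first two terms satisfy Eq. (16) with $\kappa_1$ and $\kappa_2$ respectively. For the third, fix $\psi_2$ and let $G=\langle\psi_2|H_{12}|\psi_2\rangle$. This operator is Hermitian, with $\operatorname{Tr}(\sigma_1G)=0$ and $G^2\preceq\langle\psi_2|H_{12}^2|\psi_2\rangle$. Hence
$$
\mathbb E\langle H_{12}\rangle_{\psi_1\otimes\psi_2}^2\le(1-\kappa_1)\,\mathbb E_{\psi_2}\operatorname{Tr}(\sigma_1G^2)\le(1-\kappa_1)\operatorname{Tr}(\sigma H_{12}^2).
$$
Adding the three inequalities proves the claim. ∎

*Proof of Corollary 2.* Part 1 is Theorem 3 with $\lambda=1$.

For part 2, choose a Hermitian $O$ and a number $b$ with $\operatorname{Tr}(\sigma O)<b<\operatorname{Tr}(\sigma'O)$. Let $\Pi$ be the spectral projector of $\frac1m\sum_iO_i$ onto $(b,\infty)$. By Hoeffding's inequality,
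$$
\operatorname{Tr}(\sigma^{\otimes m}\Pi)\le\delta_m,\qquad\operatorname{Tr}\big(\sigma'^{\otimes m}(I-\Pi)\big)\le\delta_m,\qquad\delta_m=e^{-\Omega(m)}.
$$
The rank $r$ of $\Pi$ is exponential in $m$. To see this, note that $b<\lambda_{\max}(O)$. A product of top eigenvectors of $O$ therefore stays in the range of $\Pi$ when a sufficiently small fixed fraction of its factors is replaced by arbitrary eigenvectors.

Let $W$ be the identity on $\ker\Pi$ and Haar-random on the range of $\Pi$. For a state with $x=\langle\Pi\rangle_\psi$, we have $|\langle W\rangle_\psi|\ge1-2x$, so the loss is at most $4x$. Also,
$$
\mathbb E_W|\langle W\rangle_\psi|^2=(1-x)^2+x^2/r\le1-x+1/r .
$$
Thus every such $W$ has training risk at most $4\delta_m$, and some $W$ has testing risk at least $1-\delta_m-1/r$. ∎

## D. Extension to channels

This section proves Theorem 4.

### 1. Upper bound

The loss is symmetric and unitarily invariant, so it suffices to compare a channel $\Phi$ with the identity. Write its Kraus operators as $C_j=c_jI+A_j$, with $A_j$ traceless, and define
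$$
t=\sum_j\|A_j\|_\tau^2=1-\sum_j|c_j|^2,\qquad K=\sum_j\bar c_jA_j,\qquad B=\sum_jA_j^\dagger A_j .
$$
Put $k=\|K\|_\tau$ and $N=\sqrt{t^2+k^2}$. Expanding $\Phi$ and the identity $\sum_jC_j^\dagger C_j=I$ gives
$$
\Phi(\rho)-\rho=-t\rho+K\rho+\rho K^\dagger+\sum_jA_j\rho A_j^\dagger,\qquad B=tI-K-K^\dagger.\tag{17}
$$
Cauchy–Schwarz gives $\|\sum_j\bar c_jC_j\|_\infty\le1$. Hence $\|K\|_\infty\le2$ and $\|K^\dagger K\|_\tau\le2k$.

A pure ensemble of bias $\nu$ satisfies $|\mathbb E\langle X\rangle_\psi-\tau(X)|=|\langle\mu,X\rangle|\le\nu\|X\|_\tau$. Consequently,
$$
\mathbb E\langle B\rangle_\psi\ge t-2\nu k,\qquad\big|\mathbb E\|K\psi\|^2-k^2\big|\le2\nu k.\tag{18}
$$

*The training risk controls $N$.* For $\rho=|\psi\rangle\langle\psi|$, let $Q=I-\rho$ and set
$$
f=\operatorname{Tr}[Q\Phi(\rho)]=\sum_j\|QA_j\psi\|^2=\langle B\rangle_\psi-\sum_j|\langle A_j\rangle_\psi|^2,
$$
$$
v=Q\Phi(\rho)\psi=QK\psi+\sum_j\overline{\langle A_j\rangle_\psi}\,QA_j\psi .
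$$
With respect to $\mathbb C\psi\oplus\psi^\perp$, the matrix $\Phi(\rho)-\rho$ has corner entry $-f$ and off-diagonal blocks $v$ and $v^\dagger$. Let $g=\sqrt{\mathbb Ef^2}$ and $u=\sqrt{\mathbb E\|v\|^2}$, with expectations over the training ensemble. Then
$$
g^2/2+u^2\le R_{\rm train}.\tag{19}
$$

Every traceless $X$ satisfies $\mathbb E|\langle X\rangle_\psi|^2\le(1-\eta)\|X\|_\tau^2$. Applying this to the $A_j$ and to $K$, and using Eqs. (17) and (18), we obtain
$$
\eta t-2\nu k\le\mathbb Ef\le g,\qquad \eta k^2-2\nu k\le\mathbb E\|QK\psi\|^2,\qquad\sqrt{\mathbb E\langle B\rangle_\psi^2}\le t+2k.\tag{20}
$$
By Cauchy–Schwarz, $\|v-QK\psi\|^2\le f\sum_j|\langle A_j\rangle_\psi|^2\le f\langle B\rangle_\psi$. Therefore
$$
\eta k^2-2\nu k\le2u^2+2\,\mathbb E[f\langle B\rangle_\psi]\le2u^2+2g(t+2k).
$$
Add $t$ times the first inequality of Eq. (20), and use $t\le1$. This gives
$$
\eta N^2\le2u^2+g(3t+4k)+4\nu k\le2u^2+(5g+4\nu)N .
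$$
Solving for $N$, and then using $\eta\le1$, Cauchy–Schwarz and Eq. (19),
$$
N\le\frac{\sqrt2\,u+5g+4\nu}{\eta}\le\frac{\sqrt{52R_{\rm train}}+4\nu}{\eta}.\tag{21}
$$

*$N$ controls the testing risk.* The Hilbert–Schmidt norm of a positive matrix is at most its trace. Hence Eq. (17) gives
$$
\|\Phi(\rho)-\rho\|_2\le t+2\|K\psi\|+\langle B\rangle_\psi\le2t+4\|K\psi\| .
$$
For the testing ensemble, Eq. (18) gives $\mathbb E\|K\psi\|^2\le(k+\nu')^2$. Thus
$$
\sqrt{2R_{\rm test}}\le2t+4k+4\nu'\le\sqrt{20}\,N+4\nu' .
$$
Combining this with Eq. (21) proves the bound, since $\sqrt{520}<23$, $4\sqrt{10}<13$ and $2\sqrt2<3$. ∎

### 2. Optimality of the dependence on expressivity

Identify $\mathbb C^d$ with the representation of spin $j=(d-1)/2$, with generators $J_x,J_y,J_z$. Train on uniformly random rotations of the highest-weight state $|j\rangle$. This ensemble is unbiased by Schur's lemma. Its expressivity is the spectral gap of the Berezin transform on the sphere [15], which we compute for completeness.

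For traceless Hermitian $H$, the function $h=\langle H\rangle_\psi$ on the unit sphere has mean zero. At the north pole,
$$
|\nabla h|^2=\sum_a\big|\langle j|[J_a,H]|j\rangle\big|^2=2j\,|\langle j-1|H|j\rangle|^2\le2j\big(\langle H^2\rangle_\psi-h^2\big).
$$
By covariance, the bound on $|\nabla h|^2$ holds everywhere. The Poincaré inequality on the sphere, $2\,\mathbb Eh^2\le\mathbb E|\nabla h|^2$, then gives
$$
\mathbb Eh^2\le\frac j{j+1}\|H\|_\tau^2 .
$$
Equality holds for $H=J_z$. Hence $\eta=1/(j+1)=2/(d+1)$.

Now compare the identity with the Landau–Streater channel [16],
$$
\Phi(\rho)=\frac1{j(j+1)}\sum_aJ_a\rho J_a .
$$
This channel is rotation covariant and maps $|j\rangle\langle j|$ to $(1-\eta)|j\rangle\langle j|+\eta|j-1\rangle\langle j-1|$. Therefore $R_{\rm train}=\eta^2$.

Test on Haar-random states, which are unbiased and satisfy $\mathbb E|\langle X\rangle_\psi|^2=\|X\|_\tau^2/(d+1)$ for traceless $X$. All three Kraus operators are traceless, so $\mathbb Ef=d/(d+1)\ge2/3$. As in Eq. (19), $R_{\rm test}\ge\frac12(\mathbb Ef)^2\ge2/9$. This completes the proof of Theorem 4. ∎
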